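# A Short Proof of the Anonymity–Delay Trade-off on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose moves are perturbed by noise wants to reach a secret goal vertex quickly, while an adversary who sees her trajectory tries to identify the goal. Erturk and Xu bounded the optimal trade-off between delay and prediction risk on large complete graphs. We give a short, self-contained proof of their theorem. For the upper bound, the agent waits for a random time and then aims at the goal until a move succeeds. For the lower bound, we sum a one-step inequality. The two bounds match, and so determine the exact limit of the minimax prediction risk for every asymptotically feasible delay budget. The original lower bound follows, and so does the original upper bound under the integrality assumption that its authors adopt. We show that this assumption cannot be dropped from their formula.

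*Keywords*: anonymity, stochastic routing, goal prediction, hitting time.

## 1 Introduction

In the Anonymous Stochastic Routing model of Erturk and Xu [1], an agent travels on a graph to visit a secret goal vertex. With probability $\varepsilon$, the **noise level**, each move is replaced by a move to a random neighbor. The **delay** is the expected time of her first visit to the goal. An adversary observes the whole trajectory, and the **prediction risk** measures his chance of naming the goal.

The main theorem of [1], its Theorem 1, concerns large complete graphs. It says that the least risk achievable with delay $w$ has the form

$$
\text{prediction risk}\approx\frac{1}{2w-1-\text{cost of uncertainty}},
$$

and it bounds the cost of uncertainty on both sides. This paper gives a simpler proof.

### 1.1 Why a short proof is possible

Let $T$ be the time of the first visit to the goal, and let $b=\varepsilon/(1-\varepsilon)$. Ignore for the moment the possibility that noise carries the agent to the goal, and consider

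$$
\mathbb P(T>t)-b\,\mathbb P(T=t).
$$

This quantity is nonnegative, because every attempt fails with odds $b$ to $1$. If the risk is at most $q$, it is also at least $1-(t+b)q$, because no value of $T$ has probability above $q$. Summing the larger of these two bounds over $t$ gives a lower bound on the delay.

The same summands define an optimal strategy: the agent uses them as the tail probabilities of a waiting time. Thus a single series serves both halves of the proof.

### 1.2 Summary of Main Results

**1. The original trade-off** (Theorem 1). We prove both bounds of [1] with the same constants and the same range of horizons. The integrality assumption of [1] is used only for the upper bound, which can fail without it.

**2. The exact trade-off** (Theorem 2). For every budget $w\ge1/(1-\varepsilon)$, with no integrality assumption, we determine the minimax risk on the complete graph to within $w/n+w/K$. Here $n$ is the number of vertices and $K$ is the horizon. Theorem 1 follows by algebra.

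## 2 Model: Anonymous Stochastic Routing

We recall the model of [1].

**Model primitives.** Fix a graph $G$ with $n$ vertices, an initial vertex $X_0$, a horizon $K\ge1$ and a noise level $\varepsilon\in[0,1)$. The goal $D$ is a uniformly random vertex. The coins $B_1,B_2,\dots$ are i.i.d. Bernoulli$(1-\varepsilon)$ variables, independent of $D$. As in [1, Section 9.1.1], every vertex of the complete graph has $n$ neighbors, itself included.

**Agent.** In period $t\ge1$ the agent aims at a neighbor of $X_{t-1}$. Her choice may depend on $D$, on her private randomness, and on all earlier states, actions and coins. If $B_t=1$, then $X_t$ is the vertex she aimed at. Otherwise $X_t$ is a fresh, uniformly random neighbor of $X_{t-1}$.

The goal-hitting time $T$ is the first $t\in\{1,\dots,K\}$ with $X_t=D$, or $K+1$ if there is none. The delay is $\mathbb E(T)$.

**Adversary.** The adversary knows the agent's strategy $\psi$. His own strategy $\chi$ produces a prediction $\hat D$ from $X_0,\dots,X_K$ and independent private randomness.

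**Minimax prediction risk.** Define

$$
q^*(\psi)=\sup_\chi\mathbb P(\hat D=D)+\mathbb P(T>K),
\qquad
\mathcal Q(w)=\inf_{\psi:\ \mathbb E(T)\le w}q^*(\psi),
$$

with $\inf\emptyset=\infty$.

### 2.1 Notation

We write $z^+=\max(z,0)$, and $f\ll g$ if $f/g\to0$. Throughout,

$$
b=\frac{\varepsilon}{1-\varepsilon},\qquad 1+b=\frac1{1-\varepsilon},\qquad c=b(1+b)=\frac{\varepsilon}{(1-\varepsilon)^2}.
$$

## 3 Main Results

From the footnote to their definition of the Water-Filling Strategy onward [1, Section 5], Erturk and Xu assume that $1/\bar q-b$ is an integer, where $\bar q$ is the target risk level. For the level they use at budget $w$ [1, Section 9.1.1], this assumption reads

$$
\frac1{\bar q}-b\in\mathbb Z,\qquad\text{where}\quad \frac1{\bar q}=w-\tfrac12+\sqrt{(w-\tfrac12)^2-c}\,. \tag{I}
$$

We make it explicit in the statement of their theorem.

**Theorem 1** (Erturk and Xu [1, Theorem 1]). *Fix $\varepsilon\in[0,1)$, a budget $w>c/2+1$ and horizons $1\ll K_n\ll n$. Let $G$ be the complete graph with $n$ vertices, and put*

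$$
\alpha=\frac{\varepsilon}{(2w-1)(1-\varepsilon)^2},\qquad
\beta=\frac{\varepsilon^2}{2(w-\frac12)^3(1-\varepsilon)^4}.
$$

*Under the standing assumption (I), there is a sequence $\delta_n\to0$ such that*

$$
\frac1{2w-1-\alpha}-\delta_n\le\mathcal Q(w)\le\frac1{2w-1-\alpha-\beta}+\delta_n .
$$

*The lower bound also holds without (I).*

We deduce it from a sharper statement. For $0<q\le1-\varepsilon$, let

$$
W(q)=1+b+\sum_{t\ge1}\bigl(1-(t+b)q\bigr)^+. \tag{1}
$$

The function $W$ is continuous and decreases strictly from $\infty$ to $1+b$. Hence for each $w\ge1+b$ there is a unique $q_w\in(0,1-\varepsilon]$ with $W(q_w)=w$.

**Theorem 2.** *Fix $\varepsilon\in[0,1)$, and let $G$ be the complete graph with $n$ vertices. For all $n,K\ge1$ and all $w\ge1/(1-\varepsilon)$,*

$$
|\mathcal Q(w)-q_w|\le\frac wn+\frac wK .
$$

*For fixed $w<1/(1-\varepsilon)$, no strategy has delay at most $w$ once $n$ and $K$ are large enough.*

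**Remark (the upper bound needs (I)).** Take $\varepsilon=0$ and $w=5/4$. Since $\mathbb E(T)\ge2-\mathbb P(T=1)$, the prediction $X_1$ is correct with probability at least $3/4$ against every feasible strategy. The upper bound of Theorem 1 would be $2/3+\delta_n$.

The same happens with noise. For $\varepsilon=1/2$ and $w=6$, Eq. (1) gives $1/q_w=10.8$, whereas $2w-1-\alpha-\beta>10.806$.

For budgets that violate (I), Theorem 2 supplies the correct value. Section 10 also gives a closed-form upper bound valid for all $w\ge1/(1-\varepsilon)$.

## 4 Related Work

Tsitsiklis and Xu [2] introduced the noiseless Goal Prediction game. Two ideas used here are theirs: hiding the goal at a random position of a random path, and letting the adversary predict the state at the most likely hitting time.

Erturk and Xu [1] introduced the noisy model, and theirs is the only earlier proof of Theorem 1 that we know. We take two further ideas from them. Failed attempts should look like deliberate random steps, so that the trajectory is independent of the time of the successful attempt. The distribution of that time should be flat at first and geometric afterwards.

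For the upper bound, they prescribe an attempt probability for each period and solve a recursion for the resulting distribution. They then bound the adversary's success by counting trajectories, in an argument that also covers non-complete graphs. We obtain the distribution as a sum of two independent times, and replace the counting by one conditioning step.

The larger saving is in the lower bound. Their proof passes from $T$ to an auxiliary "intentional" hitting time, using one lemma for the delay and another for the risk. A third lemma shows, by moving probability mass, that Water-Filling solves an optimization problem for the auxiliary time. We replace all three with the sum of one inequality for $T$ itself. This also removes an error term of order $K_n^3/n$ in [1, Section 10.1], which vanishes only when $K_n\ll n^{1/3}$.

No result of [1] or [2] is used in our proofs.

## 5 Wait-Then-Try Strategies

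**Definition 1** (Wait-Then-Try Strategy). Fix $q\in(0,1-\varepsilon]$, and let $G$ be complete. The agent draws $S\in\{0,1,2,\dots\}$, independently of everything else, with

$$
\mathbb P(S\ge t)=\bigl(1-(t+b)q\bigr)^+,\qquad t\ge1 .
$$

She aims at $D$ from period $S+1$ up to and including period

$$
\tau=\min\{t>S:B_t=1\}.
$$

In every other period she aims at a fresh, uniformly random vertex.

The strategy is admissible, because whether $S<t\le\tau$ is determined by $S$ and $B_1,\dots,B_{t-1}$.

### 5.1 Interpretation

The waiting time satisfies

$$
\mathbb P(S=0)=\frac q{1-\varepsilon},\qquad \mathbb P(S=s)\le q\quad(s\ge1). \tag{2}
$$

The larger mass at $0$ makes the probability of success in the first period exactly $q$. After that, the mass that starts trying replaces the mass that has just succeeded, until none is left waiting. When $1/q-b$ is an integer, this reproduces the Water-Filling distribution of [1].

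## 6 Discussion

Our lower bound uses only the minimum degree of the graph (Proposition 2). So for fixed $w\ge1/(1-\varepsilon)$, we have $\liminf\mathcal Q(w)\ge q_w$ along any sequence of graphs for which the minimum degree and the horizon tend to infinity. For such graphs this answers the question in [1, Section 7] of whether the noise-dependent lower bound extends beyond complete graphs.

We do not settle that question for bounded degrees. Nor do we revisit the upper bounds of [1] for non-complete graphs.

## 7 Proof Overview

Section 8 shows that the Wait-Then-Try Strategy has delay at most $W(q)$ and risk at most $q$ plus a small error. Section 9 shows that no strategy does appreciably better. Together they prove Theorem 2. Section 10 evaluates the series (1) and deduces Theorem 1.

## 8 Proof of the Upper Bound

**Proposition 1.** *On the complete graph with $n$ vertices, $\mathcal Q(w)\le q_w+w/n+w/K$ for every $w\ge1+b$.*

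*Proof.* Use Definition 1 with $q=q_w$. Let the process run forever, with the game using its first $K$ periods.

*Delay.* The time $\tau-S$ is geometric with mean $1+b$ and is independent of $S$. Hence $\mathbb E(\tau)=1+b+\mathbb E(S)=W(q)=w$. Since $T\le\tau$, the delay is at most $w$, and $\mathbb P(T>K)\le w/K$ by Markov's inequality.

*Prediction risk.* By (2), for every $t\ge1$,

$$
\mathbb P(\tau=t)=\sum_{s=0}^{t-1}\mathbb P(S=s)\,(1-\varepsilon)\,\varepsilon^{t-1-s}
\le q\varepsilon^{t-1}+q(1-\varepsilon^{t-1})=q, \tag{3}
$$

where $0^0=1$.

Condition on $S$ and on all the coins, which fixes $\tau$. Then $X_\tau=D$ is uniform, and every other $X_t$ with $t\ge1$ is a fresh uniform vertex, drawn either by the agent or by the noise. Thus $(X_t)_{t\ge1}$ is an i.i.d. uniform sequence, independent of $\tau$.

Fix an adversary, and let $J=\inf\{t\ge1:X_t=\hat D\}$. This index depends only on the trajectory and the adversary's randomness, so it is independent of $\tau$. By (3), $\mathbb P(J=\tau)\le q$.

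If $\hat D=D$ but $J\ne\tau$, then one of $X_1,\dots,X_{\tau-1}$ equals $X_\tau$. By a union bound given $\tau$, this has probability at most $\mathbb E(\tau)/n$. Therefore $\mathbb P(\hat D=D)\le q+w/n$. ∎

## 9 Proof of the Lower Bound

**Proposition 2.** *Suppose every vertex of $G$ has at least $d\ge1$ neighbors. Let $\psi$ have delay at most $w$, and put $\eta=w/d+w/K$. Then $w\ge1+b-b\eta$. If $w\ge1+b$, then $q^*(\psi)\ge q_w-\eta$.*

*Proof.* Let $r=q^*(\psi)$ and $1\le t\le K$. The adversary may predict $X_s$ for any fixed $s\le K$, so $\mathbb P(T=s)\le r$ for all such $s$. Hence

$$
\mathbb P(T>t)-b\,\mathbb P(T=t)\ge1-(t+b)r .
$$

Whatever the history and the action, with probability at least $\varepsilon(1-1/d)$ the move in period $t$ fails and lands away from $D$. So $\mathbb P(T>t)\ge\varepsilon(1-1/d)\,\mathbb P(T\ge t)$. Subtracting $\varepsilon\,\mathbb P(T\ge t)$ and dividing by $1-\varepsilon$ gives

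$$
\mathbb P(T>t)-b\,\mathbb P(T=t)\ge-\frac bd\,\mathbb P(T\ge t).
$$

The two displays together yield

$$
\bigl(1-(t+b)r\bigr)^+\le\mathbb P(T>t)-b\,\mathbb P(T=t)+\frac bd\,\mathbb P(T\ge t).
$$

Sum over $t=1,\dots,K$. The three probabilities on the right sum to at most $w-1$, at least $1-w/K$, and at most $w$, respectively. Thus

$$
\sum_{t=1}^K\bigl(1-(t+b)r\bigr)^+\le w-1-b+b\eta. \tag{4}
$$

The left side is nonnegative, which proves the first claim.

Now let $w\ge1+b$ and $q=q_w$. We may assume $q>r$ and $q>1/K$, since otherwise $r\ge q-\eta$ is immediate. The terms of (1) with $t>K$ then vanish, so

$$
\sum_{t=1}^K\bigl(1-(t+b)q\bigr)^+=w-1-b .
$$

Subtract this from (4). On the left, every termwise difference is nonnegative, and the first equals $(1+b)(q-r)$. Hence $(1+b)(q-r)\le b\eta$, and so $q-r\le\eta$. ∎

Proposition 1 and Proposition 2 with $d=n$ prove Theorem 2.

## 10 Proof of Theorem 1

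Put $x=2w-1$, so that $\alpha=c/x$ and $\beta=4c^2/x^3$.

*Evaluating $W$.* For $0<q\le1-\varepsilon$, write $L=1/q=m+b+\theta$, with $m\ge1$ an integer and $0\le\theta<1$. Put $y=m+b$. Only the terms $t\le m$ contribute to (1), and $2\sum_{t=1}^m(t+b)=y(y+1)-c$. Since $(L-y)(y+1-L)=\theta(1-\theta)$, we get

$$
2W(q)-1=2y+1-\frac{y(y+1)-c}{L}=L+\frac\gamma L,
\qquad \gamma=c+\theta(1-\theta). \tag{5}
$$

*Inverting.* Let $w\ge1+b$ and take $q=q_w$. Then $x=L+\gamma/L$, and therefore

$$
L=x-\frac\gamma x-\frac{\gamma^2}{xL^2}.
$$

We have $c\le\gamma\le c+\frac14=(b+\frac12)^2\le L^2$. In particular $x\le2L$, so

$$
x-\frac\gamma x-\frac{4\gamma^2}{x^3}\le\frac1{q_w}\le x-\frac cx. \tag{6}
$$

The left side is at least $x/2>0$, because $x^2\ge(2b+1)^2\ge4\gamma$.

*Lower bound.* For $w\ge1+b$, Theorem 2 and the right inequality in (6) give the lower bound with $\delta_n=w/n+w/K_n$. For $w<1+b$, Theorem 2 gives $\mathcal Q(w)=\infty$ for all large $n$, so the bound holds trivially.

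*Upper bound.* Assume (I). The number $\bar L=1/\bar q$ solves $\bar L+c/\bar L=x$, and

$$
\bar L\ge\frac x2>\frac{c+1}2>b .
$$

So $\bar L-b$ is a positive integer, and (5) applies to $\bar q$ with $\theta=0$. It gives $W(\bar q)=w$. Hence $w\ge1+b$, $q_w=\bar q$ and $\gamma=c$. Theorem 2 and the left inequality in (6) now give the upper bound, with $\delta_n=w/n+w/K_n$. ∎

Without (I) we still have $\gamma\le c+\frac14\le x^2/4$. The upper bound of Theorem 1 therefore holds for every $w\ge1/(1-\varepsilon)$ once $c$ is replaced by $c+\frac14$ in $\alpha=c/x$ and $\beta=4c^2/x^3$.
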